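# A Near-Optimal Rule for Combining Differential Privacy and Mutual Information in Workflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A component of a workflow may be described by bounds on pure differential privacy and on mutual information between arbitrary subsets of its inputs and outputs. We study what such declarations imply together when the sizes of the values on the wires are unrestricted. We give a linear program whose value matches the best implied bound on mutual information up to a factor $O(\ln(1+\kappa))$, where $\kappa\ge1$ bounds the number of inputs in one differential-privacy declaration. If differential privacy is declared input by input, the factor is a universal constant, however many wires and declarations there are. The program yields new composition laws, including a cubic law for group privacy. It also makes the maximum-flow analysis of Pettai and Laud complete, up to the same factor, against their re-encoding adversary, without their assumption that the bounds for the components are tight.

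## 1 Introduction

The tasks of a business process seldom come with privacy guarantees of a single kind. A task that adds noise is usually certified by differential privacy (DP). A task that rounds, classifies or secret-shares is more naturally certified by mutual information. One task may do several of these things to different inputs, and an analyst has to work out what the certificates guarantee together.

Pettai and Laud [13] proposed an analysis in two stages. The first stage derives a mutual-information bound for each component. It uses monotonicity, the triangle inequality for DP, and a conversion from DP to mutual information. The second stage computes a maximum flow with these bounds as capacities. They proved that a strong adversary can attain the flow *provided that the bounds from the first stage are tight*. This leaves open how the two kinds of guarantee should be combined.

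As an example, consider a task that reads a person's record and a sensor feed, both derived from the same secret. The task is $\varepsilon$-DP in the record. For each fixed record, it reveals at most $q$ nats about the feed. The rules of [13] give no finite bound for the two inputs together. We show that the best bound is of order
$$\min\{\varepsilon,\varepsilon^2\}+e^{\varepsilon}q .$$
Next, consider a task with $n\ge2$ inputs that is $\varepsilon$-DP in each input, and also reveals at most $q$ nats about each input when the others are fixed. The rules of [13] make no use of $q$. The best bound is of order
$$\min\{1,\;n^2\varepsilon^2,\;n^2q\}\,(1+n\varepsilon).$$
For $1/\varepsilon\le n\le1/\sqrt q$, this grows like $n^3$.

Both laws follow from one result. Take any finite list of pure-DP and mutual-information declarations about a component. Let $q^*$ be the best bound that they imply between given sets of inputs and outputs, over all finite value sets. We define a linear program whose value $\Gamma$ satisfies
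$$\frac{\Gamma}{2^{19}\ln(1+\kappa)}\;\le\;q^*\;\le\;2^8\,\Gamma. \tag{1}$$
Here $\kappa\ge1$ bounds the number of inputs in a DP declaration. The mutual-information declarations may concern arbitrary overlapping sets. The constants are large and have not been optimized, but they do not depend on the description. In particular, $\Gamma$ is finite exactly when the declarations imply some finite bound.

Sect. 2 discusses earlier work. Sects. 3–5 recall workflows and the two measures, and Sect. 6 defines descriptions. In Sect. 7 we give the program and prove the upper bound in (1). In Sect. 8 we prove the lower bound and deduce completeness for workflows. Sect. 9 evaluates the program for several types of component, and Sect. 10 discusses its computation. We conclude in Sect. 11.

## 2 Related Work

Dumas et al. [8] analyze workflows using DP and sensitivity. Pettai and Laud [13] add mutual information, and we use their model and their maximum-flow theorems.

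The closest work on a single component is by Cuff and Yu [5], who compare DP with a per-input bound on mutual information. They show that such a bound does not control groups of inputs over unrestricted alphabets, using a mechanism that occasionally releases its inputs when they are equal. Their positive bound for groups depends on the alphabet sizes. Our constructions build on their equality test.

For DP alone, mutual information is $O(n\varepsilon)$ by McGregor et al. [11], and De [6] gives matching examples for correlated inputs. Barthe and Köpf [1] bound min-entropy leakage. Bun and Steinke [3] prove quadratic group privacy for concentrated DP. Optimal composition of several mechanisms has been studied under one DP constraint each [10] and under several [4]. Do and Alabi [7] study privacy–utility trade-offs under the constraint of Cuff and Yu. We know of no earlier result that determines, even up to a constant, what a mixture of DP and mutual-information declarations implies.

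We borrow three further ideas. Comparing Kullback–Leibler divergence with Hellinger distance when likelihood ratios are bounded is standard in statistics [2]. Weights that decay exponentially with distance come from the exponential mechanism [12]. Arbitrary monotone leakage patterns on the output side are known from non-perfect secret sharing [9].

## 3 Workflows

A *component* $M$ has finitely many input and output *wires*, each with a finite set of values. It maps each tuple of inputs to a distribution on tuples of outputs. A *workflow* connects components without cycles, and the components use independent randomness. A set $S$ of global inputs is sensitive, and an adversary reads a set $T$ of wires.

A wire or component is *retained* if it lies on a path from $S$ to $T$. Let $A_M$ and $C_M$ be the retained inputs and outputs of $M$. For numbers $c_M\in[0,\infty]$, let $F(c)$ be the maximum flow from $S$ to $T$ when each retained $M$ has capacity $c_M$ and the wires have unbounded capacity. This is the network of [13, Algorithm 1] without bounds on wire sizes.

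## 4 Information Flow

All logarithms are natural, and $a^+=\max\{a,0\}$. We write $D(\mu\|\nu)$ for Kullback–Leibler divergence and $\mu f$ for the expectation of $f$ under $\mu$.

Let $K$ be a channel with inputs $x=(x_i)_{i\in\mathcal I}$. Its output distributions $K_x$ are its *rows*. An *$A$-fibre* is a set of inputs obtained by fixing all coordinates outside $A$.

**Definition 1.** Let $q_K(A)$ be the largest Shannon capacity of $K$ restricted to an $A$-fibre. For a component $M$, let $q_M(A;C)$ be this quantity for the channel that keeps only the outputs in $C$.

By the standard optimality conditions for capacity, a fibre of capacity at most $q$ has a *centre*. This is a mixture $Q$ of its rows such that $D(K_x\|Q)\le q$ for every $x$ in the fibre. Conversely, any distribution $Q$ satisfying these inequalities shows that the capacity is at most $q$.

The *re-encoding adversary* of [13] runs $N$ copies of the workflow. It places an encoder before the retained inputs, and a decoder after the retained outputs, of the $N$ copies of each component. It sets the other inputs to constants. The workflow *leaks at rate $\rho$* if, for arbitrarily large $N$, this adversary can convey $N\rho$ nats from $S$ to $T$ with error tending to zero.

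**Fact 1** ([13, Theorem 1]). If $c_M\ge q_M(A_M;C_M)$ for every retained $M$, and the global inputs outside $S$ are constant, then $I(S;T)\le F(c)$.

**Fact 2** ([13, Theorem 2]). If $c_M=q_M(A_M;C_M)$ for every retained $M$, and the value sets of the wires are large enough to carry the flow, then the workflow leaks at every rate below $F(c)$.

The function $q_M$ is monotone in both arguments. We first show that, up to arbitrarily small errors, it obeys no other law.

**Proposition 1.** *Let $f(A;C)\in[0,\infty)$ be monotone in both arguments and zero when either is empty. For every $\delta>0$, there is a component with $f\le q_M\le f+\delta$.*

*Proof.* Let there be $n$ inputs and $o$ outputs. For small $p>0$, put $N_{A,C}=\lceil e^{f(A;C)/p}\rceil$. Each input is either blank or a triple $(A,C,v)$, where $A,C\ne\emptyset$ and $1\le v\le N_{A,C}$. A triple is *endorsed* if every input in its set $A$ carries it.

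With probability $p$, the component selects the first endorsed triple in a fixed order, if there is one. It has a slot for each nonempty $C$. A selected triple $(A,C,v)$ goes into slot $C$, and all other slots are blank. Each slot $C$ is independently shared additively among the outputs in $C$. Thus a set $C'$ of outputs reveals exactly the slots $C\subseteq C'$.

Let $A',C'$ be nonempty. Putting $(A',C',v)$ on $A'$ and blanks elsewhere gives an erasure channel, so $q_M(A';C')\ge p\ln N_{A',C'}$. On any $A'$-fibre, a triple visible to $C'$ either occurs among the fixed inputs or has $A\subseteq A'$ and $C\subseteq C'$. Revealing the coin therefore gives
$$q_M(A';C')\le p\ln\bigl(1+n+2^{n+o}N_{A',C'}\bigr).$$
The right side tends to $f(A';C')$ as $p\to0$. □

## 5 Differential Privacy

Two distributions are *$\varepsilon$-close* if their probabilities of every outcome are within a factor $e^\varepsilon$.

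**Definition 2.** Let $d_K(A)$ be the least $\varepsilon$ such that any two rows in the same $A$-fibre are $\varepsilon$-close. Define $d_M(A;C)$ from it as in Definition 1.

We connect the two measures through the Hellinger distance $\mathrm{Hel}(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. It is a metric bounded by $\sqrt2$, and its square is jointly convex. We use the standard inequalities
$$\mathrm{Hel}(\mu,\nu)^2\le D(\mu\|\nu)\le\sum_y\frac{(\mu(y)-\nu(y))^2}{\nu(y)}. \tag{2}$$

**Lemma 1.**

1. *If $\mu,\nu$ are $\varepsilon$-close, then $\mathrm{Hel}(\mu,\nu)\le\varepsilon$.*
2. *If $0\le f\le1$, then $\mu f\le2\,\nu f+2\,\mathrm{Hel}(\mu,\nu)^2$.*
3. *If $p,p'\in[0,\frac12]$ are within a factor $e^\varepsilon$, then so are $1-p$ and $1-p'$.*

*Proof.* For the first claim, square and sum the inequality $|\sqrt{\mu(y)}-\sqrt{\nu(y)}|\le\frac\varepsilon2\sqrt{\mu(y)+\nu(y)}$. For the second, the triangle inequality gives $\sqrt{\mu f}\le\sqrt{\nu f}+\mathrm{Hel}(\mu,\nu)$. For the third,
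$$\frac{1-p'}{1-p}\le1+(1-e^{-\varepsilon})\frac p{1-p}\le e^\varepsilon. \qquad\square$$

## 6 Inputs to the Analysis

### 6.1 Descriptions

**Definition 3.** A *description* is a finite list of *DP declarations* $d_M(A;C)\le\varepsilon$ and *information declarations* $q_M(B;C)\le q$, with finite $\varepsilon,q\ge0$. Let $\kappa\ge1$ bound the sizes of the sets $A$ in the DP declarations. For a target pair $(A_0,C_0)$ with $C_0\neq\emptyset$, let $q^*$ be the supremum of $q_M(A_0;C_0)$ over all components that satisfy the description, with arbitrary finite value sets.

The outputs can be removed from the problem. Put $\mathcal I=A_0$. Keep only the declarations with $C\supseteq C_0$, and intersect their input sets with $\mathcal I$. We call the result the *reduced description*.

**Lemma 2.** *The number $q^*$ is the supremum of the capacities of the channels with inputs $\mathcal I$ that satisfy the reduced description.*

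*Proof.* Given a component, fix its inputs outside $A_0$ and keep only the outputs $C_0$. By monotonicity, the resulting channel satisfies the reduced description.

Conversely, given such a channel, ignore all other inputs and share its output additively among the wires of $C_0$. Make the remaining outputs constant. A set $C\not\supseteq C_0$ learns nothing. A set $C\supseteq C_0$ learns the output of the channel together with independent randomness. Thus every original declaration holds. □

From now on we work with a reduced description, whose declarations we write as pairs $(A,\varepsilon)$ and $(B,q)$. We always include the trivial information declaration $(\emptyset,0)$.

The language of [13] also has DP relative to a metric on an input whose support has bounded diameter. After restricting that input to its support, this becomes a DP declaration on one input, so our upper bound applies to it. Our completeness claims concern Definition 3 only.

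### 6.2 The Cost of Changing Inputs

For $U\subseteq\mathcal I$, let $d(U)$ be the least sum of the values $\varepsilon$ over DP declarations whose sets cover $U$. Let $h(U)$ be the least sum of the values $\sqrt q$ over information declarations whose sets cover $U$. Each is $\infty$ if there is no cover. Define
$$g(U,t)=\min_{H:\;h(H)\le t}d(U\setminus H),\qquad \eta(U)=\min\Bigl\{1,\ \min_H\bigl(d(U\setminus H)+h(H)\bigr)\Bigr\},$$
and put $\eta=\eta(\mathcal I)$. Thus $g(U,t)$ is the DP cost of changing $U$, when part of the change may be paid from a Hellinger budget $t$.

The function $g$ is nondecreasing in $U$ and nonincreasing in $t$. Taking unions of covers gives
$$g(U\cup U',t+t')\le g(U,t)+g(U',t'). \tag{3}$$
Each DP declaration has $g(A,0)\le\varepsilon$, and each information declaration has $g(B,\sqrt q)=0$.

**Lemma 3.** *Let $K$ satisfy the description. If $x,x'$ differ only within $U$, then $K_x,K_{x'}$ are $d(U)$-close and $\mathrm{Hel}(K_x,K_{x'})\le2h(U)$. Any two mixtures of rows of $K$ are within Hellinger distance $2\eta$.*

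*Proof.* Change $x$ into $x'$ one covering set at a time. The DP parameters add. In a step covered by $(B,q)$, both rows are within Hellinger distance $\sqrt q$ of a centre, by (2). This proves the first two claims. Together with Lemma 1(1), they put any two rows within distance $2\eta$. Convexity extends this to mixtures. □

The best implied DP bound has a simple exact form.

**Proposition 2.** *The supremum of $d_K(\mathcal I)$ over channels satisfying the description is $g(\mathcal I,0)$.*

*Proof.* Lemma 3 gives the upper bound. For the lower bound, take a finite $b\le g(\mathcal I,0)$ and binary inputs, and let $U=\{i:x_i=1\}$. Output $1$ with probability $p\exp(-\min\{b,g(U,0)\})$, and otherwise output $0$. For $p\le\frac12$, the DP declarations hold by (3) and Lemma 1(3). The declarations with $q=0$ hold by (3). Those with $q>0$ hold for small $p$, because the output then has small entropy. Finally, $d_K(\mathcal I)\ge b$. □

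## 7 Analysis

For each information declaration $(B,q)$, put
$$g_B(u)=g(\mathcal I\setminus B,\sqrt u).$$

**Definition 4.** A bounded measurable function $\ell:(0,\eta^2)\to[0,\infty)$ is *feasible* if every information declaration $(B,q)$ satisfies
$$\int_0^{\eta^2}e^{-g_B(u)}\bigl(\ell(u)-g_B(u)\bigr)^+\,du\;\le\;q. \tag{4}$$
The integrand is zero where $g_B(u)=\infty$. Let
$$\Gamma=\eta^2+\sup_{\ell\text{ feasible}}\int_0^{\eta^2}\ell(u)\,du .$$

For the declaration $(\emptyset,0)$, condition (4) says that $\ell\le g_\emptyset$ almost everywhere.

The functions $g_B$ are step functions with breakpoints among the numbers $h(H)^2$. By convexity, we may replace $\ell$ by its average on each step. Adding a variable for each positive part then turns Definition 4 into a finite linear program.

Informally, $\ell(u)$ is the amount leaked by an event of probability about $u$. Such an event survives changes to inputs whose Hellinger cost is about $\sqrt u$. Fixing all remaining inputs outside $B$ reduces its probability by a factor of at most $e^{g_B(u)}$. What is left is leaked from $B$ alone, and must fit within $q$.

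**Theorem 1 (Correctness).** *For every description, $q^*\le2^8\,\Gamma$.*

*Proof.* Let $K$ satisfy the description. Let $X\sim P$ be an input, and let $Y$ be the output, with distribution $R$. For $x$ in the support of $P$, put $L(x,y)=K_x(y)/R(y)$, with $L=0$ where $R(y)=0$. Let
$$\iota=\ln L(X,Y),\qquad \tau(s)=\Pr[\iota>s].$$
Then $I(X;Y)=\mathbb E\min\{\iota,2\}+\int_2^\infty\tau(s)\,ds$. We bound the first term using $\eta^2$, and build a feasible function from the second.

*Small likelihood ratios.* Lemma 3 gives $\mathbb E_{P\times R}(\sqrt L-1)^2\le4\eta^2$. For all $L\ge0$,
$$L\min\{\ln L,2\}-L+1\le7(\sqrt L-1)^2 .$$
Indeed, for $L\le e^2$, the inequality $\ln L\le2(\sqrt L-1)$ bounds the left side by $(2\sqrt L+1)(\sqrt L-1)^2$. For $L>e^2$, the left side is $L+1$, and the claim is immediate. Also, $L\le4(\sqrt L-1)^2$ for $L>e^2$. Since $\mathbb E_{P\times R}L=1$, we obtain
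$$\mathbb E\min\{\iota,2\}\le28\eta^2,\qquad \tau(s)\le16\eta^2\quad(s\ge2). \tag{5}$$

*Moving into one fibre.* Fix an information declaration $(B,q)$ and an input $x^\circ$. Let $z(x)$ agree with $x$ on $B$ and with $x^\circ$ elsewhere. All the points $z(x)$ lie in one $B$-fibre. Let $Q$ be its centre, and put
$$\sigma(s)=\sum_xP(x)\,K_{z(x)}\bigl\{y:K_{z(x)}(y)>e^{s/2}Q(y)\bigr\}.$$
The inequality $a(\ln a-1)^+\le a\ln a-a+1$, applied with $a=K_{z(x)}(y)/Q(y)$, gives
$$\int_2^\infty\sigma(s)\,ds\le2\sum_xP(x)D(K_{z(x)}\|Q)\le2q. \tag{6}$$

Let $s\ge2$ and $E_x=\{y:L(x,y)>e^s\}$. Take $u$ with $g_B(u)<\infty$, and a set $H$ attaining $g_B(u)$. We can pass from $x$ to $z(x)$ by resetting first $H\setminus B$ and then $\mathcal I\setminus(B\cup H)$. Lemmas 1(2) and 3 give
$$K_x(E_x)\le2e^{g_B(u)}K_{z(x)}(E_x)+8u .$$
By the definition of $\sigma$,
$$\sum_xP(x)K_{z(x)}(E_x)\le\sigma(s)+e^{s/2}\sum_xP(x)Q(E_x).$$
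To bound the last sum, let $w(y)=\sum_xP(x)L(x,y)\mathbf 1[y\in E_x]$. The sum is at most $e^{-s}Qw$. We have $0\le w\le1$ and $Rw=\tau(s)$. Both $Q$ and $R$ are mixtures of rows, so Lemmas 1(2) and 3, with (5), give $Qw\le40\eta^2$. Combining these estimates,
$$\tau(s)\le2e^{g_B(u)}\sigma(s)+80\eta^2e^{g_B(u)-s/2}+8u. \tag{7}$$

*A feasible function.* Define
$$\tilde\tau(s)=\bigl(\tau(s)-80\eta^2e^{-s/4}\bigr)^+,\qquad \ell(u)=\tfrac14\bigl|\{s\ge2:\tilde\tau(s)>16u\}\bigr|,$$
where $|\cdot|$ is Lebesgue measure. This function does not depend on $B$. It is bounded because the value sets are finite, and it vanishes for $u\ge\eta^2$ by (5).

Suppose that $s\ge\max\{2,4g_B(u)\}$ and $\tilde\tau(s)>16u$. Then (7) gives $\tilde\tau(s)\le2e^{g_B(u)}\sigma(s)+\tilde\tau(s)/2$, and hence
$$e^{-g_B(u)}\le4\sigma(s)/\tilde\tau(s).$$
For fixed $u$, the set of such $s$ has measure at least $4(\ell(u)-g_B(u))^+$. For fixed $s$, the set of such $u$ has measure at most $\tilde\tau(s)/16$. Integrating over these pairs and using (6),
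$$4\int e^{-g_B(u)}\bigl(\ell(u)-g_B(u)\bigr)^+du\le\frac14\int_2^\infty\sigma(s)\,ds\le\frac q2 .$$
Thus $\ell$ is feasible.

Finally, $\int_2^\infty\tilde\tau=64\int\ell$. Therefore
$$I(X;Y)\le28\eta^2+320e^{-1/2}\eta^2+64\int\ell\le2^8\,\Gamma. \qquad\square$$

## 8 Completeness of the Analysis

### 8.1 A Single Component

We now turn any feasible function into a channel. At several levels of probability, the channel reveals part of a value on which its inputs nearly agree. The main difficulty is that each information declaration must hold for all levels together, with no loss depending on their number.

**Theorem 2 (Completeness).** *For every description, $\Gamma\le2^{19}\ln(1+\kappa)\,q^*$.*

*Proof.* We treat the two terms of $\Gamma$ separately.

*Step 1: the term $\eta^2$.* Use binary inputs, and output $1$ with probability $\frac12+\frac14\eta(\{i:x_i=1\})$. Otherwise output $0$. Both probabilities are at least $\frac14$.

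A change within a DP set $(A,\varepsilon)$ moves them by at most $\varepsilon/4$, so that declaration holds. A change within an information set $(B,q)$ moves them by at most $\sqrt q/4$, so that declaration holds by (2). The rows for the all-zero and all-one inputs have total variation distance $\eta/4$. Pinsker's inequality, applied to their uniform mixture, gives
$$q^*\ge\eta^2/32. \tag{8}$$

*Step 2: levels.* Let $\ell$ be feasible, and extend it by zero. For integers $m\ge1$, put $t_m=2^{-m}$ and $u_m=4^{-m}$. Define $r_m$ so that $3r_m$ is the average of $\ell$ on $(u_m,4u_m)$.

On this interval, $g_B(u)\le g_B(u_m)$. The expression $e^{-g}(\ell-g)^+$ is nonincreasing in $g$ and convex in $\ell$. Hence (4) implies, for every $(B,q)$,
$$\sum_m3u_m\,e^{-g_B(u_m)}\bigl(3r_m-g_B(u_m)\bigr)^+\le q. \tag{9}$$
For the declaration $(\emptyset,0)$, this gives
$$g(\mathcal I,t_m)\ge3r_m. \tag{10}$$

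Fix a finite set of indices with $r_m\ge6$, and call them *levels*.

*Step 3: the channel.* Put $N_m=\lfloor e^{r_m}\rfloor$. Each input takes values $v=(v_m)_m$ in the product of the sets $\{1,\dots,N_m\}$ over all levels. Define
$$U_v(x)=\{i:x_i\ne v\},\qquad a_m(U)=\frac8{t_m}\int_{t_m/8}^{t_m/4}e^{-g(U,t)/2}\,dt .$$
Call $v$ *active* at $(m,x)$ if $a_m(U_v(x))^2>e^{-r_m}$. This implies $g(U_v(x),t_m/4)<r_m$. For $v\ne v'$, we have $U_v(x)\cup U_{v'}(x)=\mathcal I$. By (3) and (10), at most one value is therefore active at $(m,x)$.

For $1\le y\le N_m$, put
$$W_{m,y}(x)=\max\Bigl\{e^{-r_m},\ \max_{v:\,v_m=y}a_m(U_v(x))^2\Bigr\}.$$
Since at most one value is active, $\sum_yW_{m,y}(x)\le2$. Let $K^m$ output $y$ with probability $W_{m,y}(x)/4$. It outputs $\bot$ with the remaining probability, which is at least $\frac12$.

Let $c=2^{12}\ln(1+\kappa)$. The channel $K$ chooses level $m$ with probability $u_m/c$, and releases $m$ and the output of $K^m$. With the remaining probability it outputs a blank.

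*Step 4: the DP declarations.* Suppose that $x,x'$ differ only within a DP set $(A,\varepsilon)$. By (3), $g(U_v(x'),t)\le g(U_v(x),t)+\varepsilon$, and the same holds with $x,x'$ exchanged. Thus $W_{m,y}(x)$ and $W_{m,y}(x')$ are within a factor $e^\varepsilon$. Lemma 1(3) handles $\bot$. Hence $K$ satisfies the declaration.

For the next two steps, fix an information declaration $(B,q)$ and a $B$-fibre, and put $\beta=\sqrt q$. Let $\mathrm{cap}_m$ be the capacity of $K^m$ on this fibre. The level is independent of the input, so it suffices to prove
$$\sum_mu_m\,\mathrm{cap}_m\le c\,q. \tag{11}$$

The set $U_v^\circ=\{i\notin B:x_i\ne v\}$ is constant on the fibre, and
$$U_v^\circ\subseteq U_v(x)\subseteq U_v^\circ\cup B. \tag{12}$$
Call $v$ *eligible* at level $m$ if $g(U_v^\circ,t_m/4)<r_m$. Only eligible values can be active on the fibre. Call the level *coarse* if $t_m\ge16\beta$, and *fine* otherwise.

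*Step 5: coarse levels.* For $v\ne v'$, we have $U_v^\circ\cup U_{v'}^\circ\cup B=\mathcal I$. At a coarse level, (3) and (10) therefore give
$$g(U_v^\circ,t_m/4)+g(U_{v'}^\circ,t_m/4)\ge3r_m. \tag{13}$$
So at most one value is eligible. If none is, then $\mathrm{cap}_m=0$, and we put $\Delta_m=0$.

Suppose that $v$ is eligible. Only the probabilities of $v_m$ and $\bot$ vary on the fibre. Let $\Delta_m$ be the difference between the largest and smallest values of $\sqrt{W_{m,v_m}}$ there. Apply (2), taking as reference the row with the largest weight. The output $v_m$ contributes at most $\Delta_m^2$, and $\bot$ contributes at most $\Delta_m^2/2$. Thus
$$\mathrm{cap}_m\le2\Delta_m^2 .$$

Put $G_v(t)=e^{-g(U_v^\circ,t)/2}$, which is nondecreasing. By (3) and (12), for $t\ge\beta$,
$$G_v(t-\beta)\le e^{-g(U_v(x),t)/2}\le G_v(t).$$
Since $t_m/8-\beta\ge t_m/16$, it follows that
$$t_m\Delta_m\le8\int_{t_m/8}^{t_m/4}\bigl(G_v(t)-G_v(t-\beta)\bigr)dt\le8\beta\bigl(G_v(t_m/4)-G_v(t_m/16)\bigr). \tag{14}$$

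List the values that are eligible at some coarse level as $v^1,v^2,\dots$, ordered by their first such levels $m_1<m_2<\cdots$. Put $b_j=g(U_{v^j}^\circ,t_{m_j}/4)$, so that $b_j<r_{m_j}$.

For a fixed value, the right side of (14) is nonnegative and telescopes over $m$, because $t_m/16=t_{m+2}/4$. The levels at which $v^j$ is eligible therefore contribute at most $16\beta e^{-b_j/2}$ to $\sum t_m\Delta_m$. Moreover, (13) at level $m_j$ gives
$$b_{j+1}\ge g(U_{v^{j+1}}^\circ,t_{m_j}/4)>2r_{m_j}\ge\max\{2b_j,12\}.$$
Hence $\sum_je^{-b_j/2}\le2$, and
$$\sum_{m\text{ coarse}}u_m\,\mathrm{cap}_m\le2\Bigl(\sum_{m\text{ coarse}}t_m\Delta_m\Bigr)^2\le2(32\beta)^2=2048\,q. \tag{15}$$

*Step 6: fine levels.* These levels satisfy $\sum u_m\le\frac43(16\beta)^2\le342\,q$. Fix one that has an eligible value, since otherwise $\mathrm{cap}_m=0$. Put $\gamma_v=g(U_v^\circ,t_m/4)$. Let $v^0$ minimize $\gamma_v$, and write $\gamma=\gamma_{v^0}$.

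Choose $H$ with $h(H)\le t_m/4$, and a cover of $U_{v^0}^\circ\setminus H$ by DP sets of total cost $\gamma$. For $v\ne v^0$, the sets $J_v=\{i\notin B:x_i=v\}$ are disjoint subsets of $U_{v^0}^\circ$. Let $p_v$ be the total cost of the covering sets that meet $J_v$. Each covering set has at most $\kappa$ elements, so
$$\sum_{v\ne v^0}p_v\le\kappa\gamma,\qquad g(J_v,t_m/4)\le p_v .$$

Call $v$ *exceptional* if $v=v^0$ or $p_v>1$, and *ordinary* otherwise. There are at most $1+\kappa\gamma$ exceptional values. Since $\mathcal I\setminus B=U_v^\circ\cup J_v$, every ordinary value satisfies
$$g_B(u_m)\le\gamma_v+1 .$$
If some ordinary value is eligible, then $g_B(u_m)<r_m+1\le2r_m$, and hence $\ln N_m\le r_m\le3r_m-g_B(u_m)$.

Consider an auxiliary channel. If $v$ is active at $x$, it announces $v$ with probability $a_m(U_v(x))^2-e^{-r_m}\le e^{-\gamma_v}$. In all other cases it outputs $\bot$. An announcement states whether $v$ is exceptional, and gives $v$ if it is and only $v_m$ if it is not.

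The channel $K^m$ is a postprocessing of this one. With probability $\frac14$, pass on $v_m$ or $\bot$. Otherwise output each $y$ with probability $e^{-r_m}/3$, and $\bot$ with the remaining probability. Bounding mutual information by the entropy of the auxiliary output gives
$$\mathrm{cap}_m\le\ln3+e^{-\gamma}\ln(1+\kappa\gamma)+e^{1-g_B(u_m)}\bigl(3r_m-g_B(u_m)\bigr)^+ .$$
The middle term is at most $\ln(1+\kappa)$, because $1+\kappa\gamma\le(1+\kappa)^{1+\gamma}$ and $1+\gamma\le e^\gamma$. Summing and using (9),
$$\sum_{m\text{ fine}}u_m\,\mathrm{cap}_m\le342\ln(3+3\kappa)\,q+q .$$
Together with (15), this proves (11), since $2049+342\ln(3+3\kappa)\le c$ for $\kappa\ge1$. Thus $K$ satisfies the whole description.

*Step 7: the leakage.* Choose $v$ uniformly and put it on every input. It is then the only active value at each level. The output of $K^m$ equals $v_m$ with probability $\frac14$. Under the product of the marginals, this event has probability at most $1/(2N_m)\le e^{-r_m}$. By data processing, $K^m$ conveys at least $r_m/4-\ln2\ge r_m/8$ nats. Hence
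$$q^*\ge\frac1{8c}\sum_{m\text{ a level}}u_mr_m .$$

Over all $m\ge1$, we have $\sum9u_mr_m=\int\ell$. An index with $r_m>0$ has $u_m<\eta^2$, so the indices with $r_m<6$ contribute at most $72\eta^2$. Letting the set of levels exhaust the other indices gives
$$\int\ell\le72\eta^2+72c\,q^* .$$
By (8), $\Gamma\le(73\cdot32+72c)\,q^*\le2^{19}\ln(1+\kappa)\,q^*$. □

### 8.2 A Whole Workflow

Give each component of a workflow a description, and let $\kappa$ bound the sizes of all their DP sets. For each retained $M$, let $\Gamma_M$ be the value of the program for the target $(A_M,C_M)$. Let $F(\Gamma)$ be the maximum flow with these capacities.

**Theorem 3.** *Suppose that the value sets of the wires may be chosen freely.*

1. *Every workflow satisfying the descriptions has $I(S;T)\le2^8F(\Gamma)$ when the other global inputs are constant. It does not leak at any rate above $2^8F(\Gamma)$.*
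2. *For every $\rho<F(\Gamma)/(2^{19}\ln(1+\kappa))$, some workflow satisfying the descriptions leaks at rate $\rho$.*

*Proof.* The bound on $I(S;T)$ follows from Theorem 1 and Fact 1. Capacity is additive and cannot increase under encoding or decoding. The same argument therefore bounds the information conveyed by $N$ re-encoded copies by $2^8NF(\Gamma)$. Fano's inequality then bounds the rate.

For the second claim, $F$ is a minimum of sums over finitely many cuts. It is therefore monotone, homogeneous and continuous from below. By Theorem 2, we can choose retained components that satisfy their descriptions and whose actual capacities give a flow larger than $\rho$. Let all other components be constant.

Enlarge all value sets to one set that is large enough to carry this flow. Each component maps its inputs onto its original value sets and embeds its outputs in the new set. This changes neither $q_M$ nor $d_M$. Fact 2 now applies. □

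## 9 Component Types

In the first three examples $\kappa=1$, so $q^*$ and $\Gamma$ agree up to universal constants.

### 9.1 One Guarantee of Each Kind

Declare that input 1 is $\varepsilon$-DP and that input 2 leaks at most $q>0$. Then $\eta=\min\{1,\varepsilon+\sqrt q\}$ and $g_{\{2\}}\equiv\varepsilon$. The function $g_\emptyset$ is infinite below $q$ and equals $\varepsilon$ from there on.

Condition (4) allows $\int(\ell-\varepsilon)^+\le e^\varepsilon q$, and this excess can be placed below $q$. Hence $\Gamma=\eta^2(1+\varepsilon)+e^\varepsilon q$, and
$$q^*=\Theta\bigl(\min\{\varepsilon,\varepsilon^2\}+e^\varepsilon q\bigr).$$

### 9.2 Group Privacy

Declare both $\varepsilon$ and $q>0$ for each of $n\ge2$ inputs. Then $\eta=\min\{1,n\varepsilon,n\sqrt q\}$, and every feasible function satisfies $\ell\le n\varepsilon$ almost everywhere.

For $u<\eta^2/4$, a set $H$ with $h(H)\le\sqrt u$ has fewer than $n/2$ elements. Thus $g_B(u)\ge\lfloor n/2\rfloor\varepsilon\ge n\varepsilon/3$ for every declared $B$. The function equal to $n\varepsilon/3$ below $\eta^2/4$, and zero elsewhere, is therefore feasible. This gives
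$$q^*=\Theta\bigl(\min\{1,n^2\varepsilon^2,n^2q\}\,(1+n\varepsilon)\bigr).$$

### 9.3 Guarantees at Many Scales

For each $j=1,\dots,k$, take two inputs, each declared with $\varepsilon=4^j$ and $q=4^{-j}$. Then $\eta=1$.

The inputs with index above $j$ have $h\le2^{1-j}$. Thus $g_\emptyset(u)\le3\cdot4^j$ for $u\ge4^{1-j}$, and $g_\emptyset\le3\cdot4^k$ everywhere. Hence $\Gamma=O(k)$.

For $u<4^{-j}$, neither input of index $j$ can belong to $H$, and at least one lies outside $B$. So the function equal to $4^j$ on $[4^{-j-1},4^{-j})$ for each $j$, and zero elsewhere, is feasible. Its integral is $3k/4$.

Therefore $q^*=\Theta(k)$. The rules of [13] give $\Theta(4^k)$.

### 9.4 Large DP Sets

For our program, some dependence on $\kappa$ is necessary.

**Proposition 3.** *There are descriptions with arbitrarily large $\kappa$ and $\Gamma\ge\frac18\sqrt{\ln(1+\kappa)}\;q^*$, where $0<q^*<\infty$.*

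*Proof.* Let $\lambda\ge1$, $b=\exp(2\lambda+e^{2\lambda})$ and $k=\lceil b^3\rceil$. Take inputs $0,1,\dots,k$. Declare each $(k-1)$-element subset of $\{1,\dots,k\}$ to be $\lambda$-DP, so that $\kappa=k-1$. Declare input $0$ to be $e^{2\lambda}$-DP and to leak at most one nat. Then $\eta=1$, so $q^*>0$ by (8). The function $\ell\equiv e^{2\lambda}$ is feasible, so $\Gamma\ge e^{2\lambda}$.

Let $K$ satisfy the description, and define $P,R,L$ as in Theorem 1. All rows are within a factor $b$, so $L\le b$. Draw $X^1,\dots,X^k$ independently from $P$. Let $Z^j$ take coordinate $0$ from $X^j$, and each coordinate $i\ge1$ from $X^i$. The rows at $Z^j$ and $X^j$ are $\lambda$-close. All the $Z^j$ lie in one $\{0\}$-fibre, whose centre satisfies $Q\le bR$.

Put $f_j=(\ln L(X^j,\cdot)-\lambda)^+$. The entropy inequality $\mu f\le D(\mu\|Q)+Q(e^f-1)$ gives
$$K_{X^j}f_j\le e^\lambda K_{Z^j}f_j\le e^\lambda+Q\,L(X^j,\cdot).$$
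For each $y$ with $R(y)>0$, the average $\bar L(y)=\frac1k\sum_jL(X^j,y)$ has mean $1$ and variance at most $b/k$. Therefore
$$\mathbb E\,Q\bar L\le1+b\,\mathbb E\,R|\bar L-1|\le1+b\sqrt{b/k}\le2 .$$
Averaging over $j$ gives $I(X;Y)\le\lambda+e^\lambda+2\le3e^\lambda$. The claim follows because $\ln(1+\kappa)\le7e^{2\lambda}$. □

## 10 Computing the Bound

In general, evaluating $d$ and $h$ involves set cover, and the program may be exponentially large. It can be made small when every declaration concerns a single input. Let $\varepsilon_i,q_i$ be the best declared bounds for input $i$, with missing bounds set to $\infty$. Then $\eta=\min\{1,\sum_i\min\{\varepsilon_i,\sqrt{q_i}\}\}$, and $g(U,t)$ is a knapsack problem.

Among the inputs of $U$ with $\sqrt{q_i}\le t$, select those with $q_i=0$ first. Continue in decreasing order of $\varepsilon_i/\sqrt{q_i}$ until the sum of the selected $\sqrt{q_i}$ exceeds $t$ or no candidates remain. Let $\tilde g(U,t)$ be the sum of $\varepsilon_i$ over the unselected inputs of $U$. Comparison with the fractional knapsack gives
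$$g(U,2t)\le\tilde g(U,t)\le g(U,t).$$

Put $\tilde g_B(u)=\tilde g(\mathcal I\setminus B,t)$, where $t$ is the power of two in $[\sqrt u,2\sqrt u)$. Then $g_B(16u)\le\tilde g_B(u)\le g_B(u)$. A function feasible for $\tilde g_B$ is feasible for $g_B$. Conversely, if $\ell$ is feasible for $g_B$, then $u\mapsto\ell(16u)$ is feasible for $\tilde g_B$.

The new program therefore has value between $\Gamma/16$ and $\Gamma$. For $n$ inputs it has $O(n(1+\ln(1/q_{\min})))$ variables and constraints, where $q_{\min}$ is the minimum of $1$ and the positive $q_i$.

## 11 Conclusion

One linear program determines, up to a factor $O(\ln(1+\kappa))$, the mutual-information bound implied by any mixture of pure-DP and mutual-information declarations over unrestricted value sets. When DP is declared input by input, no further inference rule can improve it by more than a universal constant. Combined with maximum flow, it determines the worst-case leakage rate of a workflow against the re-encoding adversary to the same accuracy.

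For large DP sets, the worst gap of the program lies between orders $\sqrt{\ln\kappa}$ and $\ln\kappa$, and removing it requires additional rules. We have not treated declared wire sizes or approximate DP. Our completeness theorem also does not cover a single run without re-encoding, where noise can accumulate along a path [14].
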